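# Moderating Extremists Can Split a Gathered Society

Claude

*Autonomous unpublished manuscript*

**(a worst-case example for two-dimensional opinion dynamics)**

## Abstract

Consider $N$ agents whose opinions are points in the plane. At each time step the "extremists", the vertices of the convex hull, jump a unit distance along their angle bisectors, outward with probability $\varepsilon$ and inward otherwise. Rabinovich and Bruckstein proposed this model as the planar version of their dynamics on the line, where a core that has gathered in a unit interval stays gathered forever. We show that in the plane no bound independent of $N$ can replace the unit interval, even when $\varepsilon=0$ and extremists do nothing but moderate.

For $\varepsilon=0$ and large $N$, we construct an open set of initial constellations, of arbitrarily small diameter, from which the society splits into two tight camps. Each camp holds 49% of the agents, and their distance is of order $\sqrt N$. During the split the diameter grows like $\sqrt t$, the fastest rate possible. We also prove that for $\varepsilon=0$ the diameter never exceeds its initial value by more than $O(N)$. For fixed $0<\varepsilon<1/2$, a society started on an arbitrarily small regular polygon reaches a diameter of order $\log N$ with high probability. The lower bounds concern specially chosen initial constellations, not typical ones.

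## 1 Introduction

In the classical models of opinion dynamics, such as those of DeGroot (1974) and Hegselmann and Krause (2002), agents move to weighted averages of current opinions. The convex hull can then only shrink, so a society that is close to agreement stays close to it.

Rabinovich and Bruckstein (2018) studied a model on the line in which this is no longer automatic. Only the two extreme agents move, by unit jumps, and each jumps away from its peers with probability $\varepsilon<1/2$. They proved that consensus is nevertheless reached and is stable. The "core" of non-extreme agents enters an interval of length one in finite expected time, and its span never again exceeds one (their Section 4.2). The total span is then dominated by the sum of two reflected random walks whose laws do not involve $N$ (their Section 4.3).

Their paper ends by proposing a planar model, in which the vertices of the convex hull jump along their angle bisectors. Their simulations show the agents gathering in a small region. We ask whether the two stability results can be extended to this model.

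Related work on swarms suggests that they can. Motion along bisectors goes back to Gordon, Wagner, and Bruckstein (2004); see Barel, Manor, and Bruckstein (2016) for a survey. In continuous time, Bellaiche and Bruckstein (2015) proved that such motion never increases the distance between mutually visible agents. In discrete time, Manor and Bruckstein (2016) proved that a randomized variant gathers the agents in a disk of the size of one step.

The closest earlier observation in the other direction is due to Barel, Dagès, Manor, and Bruckstein (2019), in a model with random headings. They note that an adversary who chooses the headings can separate two agents, by making them jump almost perpendicularly to the line joining them. Perpendicular steps also drive Besicovitch's strategy in the lion and man problem (Littlewood 1953), and we use them too.

In the bisector model with $\varepsilon=0$, however, there is nothing for an adversary to choose. Moreover, the agent farthest from any given peer always jumps within $45^\circ$ of the direction to that peer. We know of no earlier example of unbounded spreading under this rule.

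Our main tool is a steering theorem, which shows that the initial constellation can play the part of the adversary. Agents equally spaced on a tiny arc of a unit circle all jump to the center of that circle. This collapse can be made a local diffeomorphism of the space of constellations. A small enough perturbation of the first arc therefore makes the agents land on a second, much smaller arc, oriented as we please. In this way a large group can follow a planned route for any finite time, losing a bounded number of members per step. We then find a route that leads away from the rest of the society.

Section 2 describes the model and lists the results. Section 3 collects three facts about bisector jumps. Section 4 proves the steering theorem, constructs the split, and bounds its size. Section 5 treats $\varepsilon>0$, and Section 6 discusses what remains open.

## 2 Model Description

The agents are at $x_1(t),\dots,x_N(t)\in\mathbb R^2$ at times $t=0,1,2,\dots$, and they apply the following rule simultaneously, with independent coins.

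> **Agent decision rule** ($0\le\varepsilon<1/2$)
>
> 1. An agent that is not at a vertex of the convex hull stays put.
> 2. An agent at a vertex finds the unit vector $u$ that bisects the interior angle there and points into the hull. It jumps by $u$ with probability $1-\varepsilon$, and by $-u$ with probability $\varepsilon$.

If several agents share a vertex, only one of them moves, as in Section 4.4 of Rabinovich and Bruckstein (2018). A segment has two vertices with interior angle zero, and if the hull is a point nobody moves. The trajectories of Theorem 2 below never need these conventions.

Let $D(t)$ be the diameter of the constellation. The **core** consists of the agents that are not at vertices. We prove the following, where $c>0$ is an absolute constant.

1) Let $\varepsilon=0$, $T\ge3$ and $N\ge4T+4$. From an open set of initial constellations of arbitrarily small diameter, the core has diameter at least $c\sqrt t$ for all $3\le t\le T$. All but $4T+2$ agents can be made to end in two camps of prescribed sizes, at least $c\sqrt T$ apart (Theorem 2).

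2) For $\varepsilon=0$, every trajectory satisfies $D(t)^2\le D(0)^2+4\min\{t,3N^2\}$ (Theorem 3).

3) For small $\varepsilon>0$, the same example reaches a core diameter of order $\min\{\sqrt N,\varepsilon^{-1/4}\}$ with probability at least $11/12$. For any fixed $0<\varepsilon<1/2$, a regular $N$-gon reaches diameter $(1-o(1))\log N/\log(1/\varepsilon)$ with probability tending to one as $N\to\infty$ (Theorem 4).

In Sections 3 and 4 we take $\varepsilon=0$ and write $F$ for one step of the dynamics. For constellations $X,Y$ we put $\|X-Y\|=\max_i|x_i-y_i|$.

Call $X$ **simple** if its hull has non-empty interior, each vertex carries exactly one agent, and all other agents are in the interior. Simple constellations form an open set on which $F$ is smooth. Call $X$ **nondegenerate** if it is simple and the Jacobian of $F$ at $X$ is nonsingular.

## 3 Some Basic Facts About Bisector Jumps

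### 3.1 The change in mutual distances

**Lemma 1.** *Let $d$ and $d_+$ be the distances between agents $i$ and $j$ before and after a step. Then $d_+^2\le d^2+4$. If $d>0$, agent $i$ jumps, and no agent is farther from $j$ than $i$ is, then $d_+^2\le d^2-\sqrt2\,d+4$.*

*Proof.* Let $u_i,u_j$ be the displacements, possibly zero. Then

$$d_+^2=d^2-2\langle u_i,x_j-x_i\rangle-2\langle u_j,x_i-x_j\rangle+|u_i-u_j|^2. \tag{1}$$

Both inner products are non-negative, since half an interior angle is less than $\pi/2$. This gives the first bound.

In the second case the hull lies in the disk of radius $d$ about $x_j$. The two sides at $x_i$ therefore make acute angles with $x_j-x_i$, and this vector lies between them. Their bisector is thus within $\pi/4$ of $x_j-x_i$, so $\langle u_i,x_j-x_i\rangle\ge d/\sqrt2$. ∎

### 3.2 Sides that collapse to a point

Write $e(\psi)=(\cos\psi,\sin\psi)$ and $e^\perp(\psi)=(-\sin\psi,\cos\psi)$. Let the hull of a simple constellation have vertices $v_1,\dots,v_h$ in counterclockwise order, with cyclic indices. Side $i$ has length $\ell_i$ and outward normal $e(\psi_i)$, so that

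$$v_{i+1}-v_i=\ell_i\,e^\perp(\psi_i).$$

The exterior angle at $v_i$ is $\varphi_i=\psi_i-\psi_{i-1}\in(0,\pi)$. Put $s_i=\sin(\varphi_i/2)$ and $\theta_i=(\psi_{i-1}+\psi_i)/2$. The agent at $v_i$ lands at $y_i=v_i-e(\theta_i)$.

Call side $i$ **focusing** if $\varphi_i=\varphi_{i+1}$ and $\ell_i=s_i+s_{i+1}$.

**Lemma 2.** *The two endpoints of a focusing side land at the same point.*

*Proof.* Since $\theta_i=\psi_i-\varphi_i/2$ and $\theta_{i+1}=\psi_i+\varphi_{i+1}/2$, we have

$$y_{i+1}-y_i=(\ell_i-s_i-s_{i+1})\,e^\perp(\psi_i)+\Big(\cos\frac{\varphi_i}2-\cos\frac{\varphi_{i+1}}2\Big)e(\psi_i).$$

Both coefficients vanish on a focusing side. ∎

### 3.3 Collapse is compatible with local invertibility

**Lemma 3.** *Let $\Pi(\lambda)$, $\lambda>0$, be convex polygons with the same side normals. Suppose that each side is either focusing for all $\lambda$, or has length $\ell_i^0+\lambda b_i$ with $b_i>0$, and that at least one side is of the second kind. Then, for all but finitely many $\lambda$, every simple constellation with hull $\Pi(\lambda)$ is nondegenerate.*

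*Proof.* Take a vector in the kernel of the Jacobian. Its components at interior agents vanish, because these agents stay put. Let $\dot v_i$ be its components at the vertices, and let $z_i=\dot\psi_i$ be the induced variations of the normals.

Differentiating $y_i=v_i-e(\theta_i)$ and $v_{i+1}-v_i=\ell_ie^\perp(\psi_i)$ gives

$$\dot v_i=\frac{z_{i-1}+z_i}{2}\,e^\perp(\theta_i),\qquad \ell_iz_i=\langle e(\psi_i),\dot v_i-\dot v_{i+1}\rangle. \tag{2}$$

We have $\langle e(\psi_i),e^\perp(\theta_i)\rangle=s_i$ and $\langle e(\psi_i),e^\perp(\theta_{i+1})\rangle=-s_{i+1}$. Hence

$$(\ell_i-s_i-s_{i+1})z_i+\frac{s_i}2(z_i-z_{i-1})+\frac{s_{i+1}}2(z_i-z_{i+1})=0 .$$

This says that $M(\lambda)z=0$, where $M(\lambda)$ is the symmetric matrix of the quadratic form

$$\sum_i(\ell_i-s_i-s_{i+1})z_i^2+\frac12\sum_is_i(z_i-z_{i-1})^2. \tag{3}$$

If $\det M(\lambda)\ne0$, then $z=0$, and (2) shows that the kernel is trivial.

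Now $\det M(\lambda)$ is a polynomial in $\lambda$. If $f$ sides are of the second kind, the coefficient of $\lambda^f$ is $\prod b_i$ times the principal minor indexed by the focusing sides. An empty minor equals one.

On vectors supported on the focusing sides, the first sum in (3) vanishes. The second vanishes only for constant $z$, and a constant vector with this support is zero. The minor is therefore positive, and the polynomial has finitely many roots. ∎

## 4 Analysis of the Splitting Process

### 4.1 Steering results

We first define an auxiliary game in which agents have choices. We then show that the true dynamics can imitate any finite play of the game.

A **bloc constellation** is a constellation together with a partition of the agents into *blocs*, the members of each bloc being at one point. It is **regular** if its hull has non-empty interior, each vertex carries exactly one bloc, and all other blocs are in the interior.

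A **steered move** acts on a regular bloc constellation as follows.

- Interior blocs stay put.
- At each vertex one member of the bloc, its *guard*, jumps inward along the bisector and becomes a bloc on its own.
- The remaining members, if any, are divided at will into at most three blocs. One stays put. The other two jump a unit distance along the inward normals of the two sides at that vertex, one bloc for each side.

Blocs never merge, even if they meet. Once the guards and divisions are chosen, the same move $S$ applies to every nearby bloc constellation with the same partition, and its result depends continuously on the positions.

**Lemma 4.** *Let $S$ be a steered move from a regular bloc constellation $Z$, and let $\delta>0$. There is a nondegenerate $X$ with $\|X-Z\|<\delta$ and $\|F(X)-S(Z)\|<\delta$, such that each bloc of $S(Z)$ occupies a single point in $F(X)$.*

*Proof.* Let $K$ be the hull of $Z$, and call its sides *old*. We round off the corners of $K$ using a small angle $\varphi>0$.

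Consider a vertex with exterior angle $\omega$. Suppose that $p$ agents there are to jump along the normal of the incoming side, and $q$ along the normal of the outgoing side. Replace this vertex by $p+1+q$ vertices with exterior angles

$$\underbrace{\varphi,\dots,\varphi}_{p},\quad \omega-(p+q)\varphi,\quad\underbrace{\varphi,\dots,\varphi}_{q}.$$

Do this at every vertex, keeping the normals of the old sides. All the normals are now determined, and it remains to choose the lengths.

A side joining two of the first $p$ vertices, or two of the last $q$, gets length $2\sin(\varphi/2)$, so it is focusing. Call all other sides *free*. For a free side let $L_i$ be its length in $K$ if it is old, and zero if it is new. Then $\sum_{\rm free}L_ie^\perp(\psi_i)=0$.

Fix two non-parallel old sides. The focusing sides add up to a vector of length $O(\varphi)$. Cancel this vector by $\sum r_ie^\perp(\psi_i)$, where the numbers $r_i=O(\varphi)$ are non-zero only on the two fixed sides.

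There are also numbers $b_i>0$ with $\sum_{\rm free}b_ie^\perp(\psi_i)=0$. To obtain them, take $b_i=1$ on the new free sides, cancel their sum using the two fixed sides, and add a large multiple of $(L_i)$.

Give free side $i$ the length $L_i+r_i+\lambda b_i$. For small $\varphi$ and every $\lambda>0$, all lengths are positive and the sides close up. The exterior angles lie in $(0,\pi)$ and sum to $2\pi$, so we obtain a convex polygon $\Pi$.

Choose $\varphi$ small, and then $\lambda$ small and outside the exceptional set of Lemma 3. After a translation, each vertex of $\Pi$ is as close as we wish to the vertex of $K$ that it replaces.

At each corner, put the $p$ agents, the guard and the $q$ agents on the new vertices, in this order. Put the bloc that stays at one interior point of $\Pi$ close to the corner. Leave the interior blocs of $Z$ where they are; they are interior to $\Pi$ when $\Pi$ is close to $K$.

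The resulting constellation $X$ is nondegenerate by Lemma 3. Every jump in $X$ is within $O(\varphi)$ of the jump prescribed by $S$. By Lemma 2, each jumping bloc lands at a single point. ∎

The constellation $F(X)$ has the coincidences needed to apply Lemma 4 again. Nondegeneracy lets us pull the next perturbation back to time zero.

**Theorem 1.** *Let $Z_0,\dots,Z_T$ be bloc constellations such that, for each $t<T$, $Z_t$ is regular and $Z_{t+1}$ is obtained from it by a steered move. For every $\delta>0$ there is a non-empty open set of constellations $X_0$ such that $F^t(X_0)$ is simple for $t<T$, and*

$$\|F^t(X_0)-Z_t\|<\delta\qquad(0\le t\le T).$$

*Proof.* Write $X_s=F^s(X_0)$. We show by induction on $t\le T$ that for every $\delta>0$ some $X_0$ satisfies:

(i) $X_s$ is nondegenerate for $s<t$, and $\|X_s-Z_s\|<\delta$ for $s\le t$;

(ii) each bloc of $Z_t$ occupies a single point in $X_t$.

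Condition (i) is open in $X_0$, so the case $t=T$ proves the theorem. For $t=0$ take $X_0=Z_0$.

Assume the claim for some $t<T$, let $S$ be the next move, and let $\delta>0$. Choose $\delta'\le\delta$ so small that every bloc constellation $Z$ with the partition of $Z_t$ and $\|Z-Z_t\|<\delta'$ is regular and satisfies $\|S(Z)-Z_{t+1}\|<\delta/2$. Take $X_0$ from the induction hypothesis with tolerance $\delta'$.

Let $U$ be a neighborhood of $X_0$ on which (i) holds. The Jacobian of $F^t$ at $X_0$ is nonsingular. By the inverse function theorem, $F^t(U)$ contains a neighborhood of $X_t$.

By (ii), $X_t$ is a regular bloc constellation. Lemma 4 therefore gives a nondegenerate $Y\in F^t(U)$ such that $\|F(Y)-S(X_t)\|<\delta/2$ and each bloc of $Z_{t+1}$ occupies a single point in $F(Y)$. A preimage of $Y$ in $U$ satisfies (i) and (ii) at time $t+1$. ∎

### 4.2 A route that leads outward

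We now describe a play of the game. Two "anchor" blocs $A$ and $B$ stay at the left end of a strip, slightly less than one unit apart. At the right end a third bloc zigzags across the strip, leaving one agent behind at each jump to hold the corner.

The jumps are longer than the distance between the anchors, so the hull widens slightly toward the right. Its long sides then have inward normals that tilt to the right, and the bloc advances. We must also check that the discarded guards never return to the boundary.

Write $A_k=A$ for odd $k$ and $A_k=B$ for even $k$.

**Lemma 5.** *There is an absolute constant $\kappa>0$ with the following property. Let $A,B,P_0,P_1$ be within $\kappa$ of*

$$(0,\tfrac12),\quad(0,-\tfrac12),\quad(\sqrt3,-\tfrac12),\quad(\sqrt3,\tfrac12),$$

*respectively, and suppose that $w=|A-B|<1$. For $k\ge1$, obtain $P_{k+1}$ from $P_k$ by a unit step perpendicular to the line $A_kP_k$, downward for odd $k$ and upward for even $k$. Let $K_k$ be the hull of $A,B,P_{k-1},P_k$. Then, for all $k\ge1$:*

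*(a) $K_k$ is a quadrilateral, $A_kP_k$ is one of its sides, and $P_{k+1}-P_k$ is the inward unit normal of that side.*

*(b) There are rectangles $R_1\subset R_2\subset\cdots$ such that $R_k$ lies in the interior of $K_k$ and contains the landing points of the four inward bisector jumps from $K_k$. The rectangle $R_1$ contains the disk of radius $1/5$ about $(\sqrt3/2,0)$.*

*(c) The distance $|P_k-A|$, and the distance between the landing points of the bisector jumps from $A_k$ and $P_k$, are both at least $\frac1{14}\sqrt{(1-w)k}$.*

*Proof.* All constants in $O(\kappa)$ below are absolute. In particular, they do not depend on $k$.

*Step 1: the slopes are nested.* By a rigid motion of size $O(\kappa)$, put $A$ and $B$ on the vertical axis. Let $\Lambda_k$ be the line $A_kP_k$ and $a_k$ its angle with the horizontal. Its *inner* side is the lower side for odd $k$ and the upper side for even $k$. We have

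$$P_{k+1}-P_k=(-1)^{k+1}(\sin a_k,-\cos a_k). \tag{4}$$

We claim that every $P_k$ has abscissa greater than one, and that

$$a_2<a_4<a_6<\cdots<a_5<a_3<a_1. \tag{5}$$

The points $P_1,P_2$ have abscissa $\sqrt3+O(\kappa)$, and $a_1,a_2=O(\kappa)$. The claim follows by induction from three observations.

- The point $P_{k+1}$ lies at distance one from $\Lambda_k$, on its inner side, while $A_{k+1}$ is within $w<1$ of $\Lambda_k$. So if $P_{k+1}$ has positive abscissa, then $a_{k+1}<a_k$ for odd $k$ and $a_{k+1}>a_k$ for even $k$.
- Given this inequality, (4) shows that $P_{k+2}$ has a larger abscissa than $P_k$.
- Since $a_{k+1}\ne a_k$, the unit step from $P_{k+1}$ is not perpendicular to $\Lambda_k$. Hence $P_{k+2}$ is strictly on the inner side of $\Lambda_k$. The lines $\Lambda_k$ and $\Lambda_{k+2}$ pass through the same anchor, so $a_{k+2}<a_k$ for odd $k$ and $a_{k+2}>a_k$ for even $k$.

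*Step 2: the hull is almost a rectangle.* By (5), some angle of size $O(\kappa)$ lies strictly between all the even and all the odd $a_k$. Rotate the plane to make this direction horizontal, and put the origin at the midpoint of $AB$. Now $a_k>0$ for odd $k$, $a_k<0$ for even $k$, and $a_k=O(\kappa)$ uniformly.

For $k\ge1$, the odd points $P_k$ are higher than $A$, and the even ones are lower than $B$. The heights of consecutive points differ by at most one, and the anchors have heights $\pm\frac12+O(\kappa)$. Therefore

$$P_k=\Big(\xi_k,\ \tfrac{(-1)^{k+1}}2+O(\kappa)\Big).$$

By (4), $\xi_{k+1}-\xi_k=|\sin a_k|$ is positive and $O(\kappa)$. In particular $\xi_k\ge\xi_1\ge1.7$.

Thus $A,B,P_{k-1},P_k$ are within $O(\kappa)$ of the four corners of $[0,\xi_k]\times[-\frac12,\frac12]$. For $k=1$ this is the hypothesis of the lemma. This proves (a).

All sides of $K_k$ have length at least $1-O(\kappa)$, so their directions are within $O(\kappa)$ of the axes. The four bisector jumps therefore land within $O(\kappa)$ of

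$$\Big(\tfrac1{\sqrt2},\ \pm\big(\tfrac1{\sqrt2}-\tfrac12\big)\Big)\quad\text{and}\quad\Big(\xi_k-\tfrac1{\sqrt2},\ \pm\big(\tfrac1{\sqrt2}-\tfrac12\big)\Big). \tag{6}$$

Since $\frac1{\sqrt2}-\frac12<0.21$, statement (b) holds for small $\kappa$ with

$$R_k=[\tfrac14,\xi_k-\tfrac14]\times[-\tfrac14,\tfrac14].$$

*Step 3: the bloc advances.* The unit vector $\nu=P_{k+1}-P_k$ is perpendicular to $P_k-A_k$, and $|A_k|=w/2$. Hence

$$|P_{k+1}|^2=|P_k|^2+1+2\langle\nu,A_k\rangle\ge|P_k|^2+1-w .$$

It follows that $2\xi_k\ge|P_k|\ge\sqrt{(1-w)k}$. By (6), both distances in (c) are at least $\xi_k-\sqrt2-O(\kappa)$. For small $\kappa$ this is at least $\xi_k/7$, because $\xi_k\ge1.7$. ∎

### 4.3 The split

Two preliminary moves lead from an arbitrarily small constellation to the starting position of Lemma 5. This gives the main result.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $\varepsilon=0$. Let $\eta>0$, and let $T\ge3$, $m,n\ge1$ and $N\ge4T+2+m+n$ be integers. There is a non-empty open set of initial constellations of $N$ agents, all of diameter less than $\eta$, from which:*

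*(a) the core has diameter at least $c\sqrt t$ at every time $3\le t\le T$;*

*(b) at time $T$ there are two camps, of $m$ and $n$ agents, each of diameter less than $\eta$, at distance at least $c\sqrt T$ from each other;*

*(c) at most $4T+2+m+n$ agents move during the first $T$ steps, and the constellation is simple at all times $t<T$.*

*Proof.* We construct a play $Z_0,\dots,Z_T$ with two small positive parameters $g$ and $\rho$.

*The first move.* Consider the four unit vectors

$$e(\tfrac{5\pi}6+g),\qquad e(\tfrac{7\pi}6-g),\qquad e(\tfrac{11\pi}6),\qquad e(\tfrac\pi6). \tag{7}$$

Let the hull of $Z_0$ be the quadrilateral that has these inward normals and is circumscribed about the circle of radius $\rho$ centered at the origin. Associate each side with its first vertex in counterclockwise order. In the order of (7), place at these vertices blocs of sizes

$$m+T,\qquad T+1,\qquad 3,\qquad n+2T-2 .$$

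Any remaining agents form a bloc at the origin.

At each vertex the guard jumps along the bisector, and all other members jump along the normal of the associated side. Then $Z_1$ has eight blocs within $O(g+\rho)$ of the points of the unit circle at angles

$$0^\circ,\ 30^\circ,\ 90^\circ,\ 150^\circ,\ 180^\circ,\ 210^\circ,\ 270^\circ,\ 330^\circ .$$

The four guards are at the multiples of $90^\circ$. For small $g$ and $\rho$, $Z_1$ is regular.

*The second move.* At each of the eight vertices, only the guard jumps. In the limiting octagon, the jumps from the multiples of $90^\circ$ land at the origin, by symmetry. The sides at the vertex at $30^\circ$ have outward normals at $15^\circ$ and $60^\circ$. Its jump therefore lands at distance $2\sin3.75^\circ<0.14$ from the origin. The other three vertices are symmetric to this one.

So $Z_2$ has four blocs at points $A,B,P_0,P_1$ within $O(\rho)$ of the points (7). Their sizes are $m+T-2$, $T-1$, $1$ and $n+2T-4$. All other agents are within $1/5$ of the origin. Also

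$$w=|A-B|=2\sin(\tfrac\pi6-g)+O(\rho).$$

Fix $g$ to be a sufficiently small absolute constant. Then take $\rho$ so small that $w\le1-g$ and $Z_0$ has diameter less than $\eta/2$. Lemma 5 now applies, after a translation by $(\sqrt3/2,0)$.

*The remaining moves.* We maintain the following description of $Z_{k+1}$. It has one bloc at each of $A$, $B$ and $P_k$, a single agent at $P_{k-1}$, and all other agents in $R_k$. This holds for $k=1$, and it implies that $Z_{k+1}$ is regular.

For $k=1,\dots,T-2$, make the following move.

- The four guards jump. One of them is the single agent at $P_{k-1}$.
- The other members of the anchor blocs stay put.
- One member of the bloc at $P_k$ stays put, and the rest jump to $P_{k+1}$.

By Lemma 5(a) this is a steered move, and by Lemma 5(b) it preserves the description. Each anchor loses one member per move, and the zigzagging bloc loses two. In $Z_T$ there are therefore $m$ agents at $A$, one at $B$, and $n$ at $P_{T-1}$.

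*Passing to the true dynamics.* Put $c=\sqrt g/50$. For $3\le t\le T$, Lemma 5(b) and (c) give two interior agents of $Z_t$ at distance at least

$$\tfrac1{14}\sqrt{g(t-2)}\ge2c\sqrt t.$$

Likewise $|P_{T-1}-A|\ge2c\sqrt T$.

Apply Theorem 1 with $\delta<\min\{\eta/4,c/2\}$, taking $\delta$ small enough that interior agents of each $Z_t$ remain interior under perturbations of size $\delta$. The initial diameter is less than $\eta$, and (a) and (b) follow. The agents placed at the origin never jump, since a jump has length $1>2\delta$. This gives (c). ∎

For $N\ge1000$ we may take $T=\lfloor N/250\rfloor$ and $m=n=\lceil0.49N\rceil$. Two camps, each holding 49% of the society, then separate to a distance of order $\sqrt N$.

### 4.4 How far a society can spread

The next theorem shows that the rate $\sqrt t$ cannot be improved, and that a large split needs a large society. Its second bound uses an "empty the fullest cup" argument, as in Dietz and Sleator (1987).

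**Theorem 3.** *For $\varepsilon=0$ and every initial constellation,*

$$D(t)^2\le D(0)^2+4\min\{t,\,3N^2\}.$$

*Proof.* The bound $D(0)^2+4t$ follows from Lemma 1. For the other bound, fix an agent $j$ and put

$$H=D(0)^2+8N^2,\qquad \Psi(t)=\sum_{i\ne j}\big(|x_i(t)-x_j(t)|^2-H\big)_+ .$$

Then $\Psi(0)=0$. By Lemma 1, each term rises by at most $4$ in one step.

Suppose that the largest term is at least $4(N-1)$. It belongs to an agent farthest from $j$, at a distance $d$ with $\sqrt2\,d\ge4N$. That agent is at a vertex, and we may take it to be the one that jumps there. By Lemma 1 its term falls by at least $4(N-1)$. The other terms rise by at most $4(N-2)$ in total, so $\Psi$ does not increase.

Otherwise, every term is at most $4N$ after the step, and then $\Psi\le4N^2$.

By induction $\Psi\le4N^2$ at all times. Every squared distance from $j$ is therefore at most $H+4N^2=D(0)^2+12N^2$. ∎

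Thus, for $\varepsilon=0$ and $3\le T\le N/4-1$, the largest diameter attainable at time $T$ from diameter at most one is $\Theta(\sqrt T)$.

## 5 The Effect of Erratic Jumps

When $\varepsilon$ is small, the split is likely to be completed before any agent jumps outward. When $\varepsilon$ is fixed, a simpler mechanism already rules out a bound independent of $N$.

**Theorem 4.**

*(a) Let $0\le\varepsilon<1/2$, $\eta>0$, $T\ge3$ and $N\ge4T+4$. From a non-empty open set of constellations of diameter less than $\eta$, the core has diameter at least $c\sqrt T$ at time $T$, with probability at least $1-4\varepsilon T(T+1)$.*

*(b) Fix $0<\varepsilon<1/2$, and start the agents at the vertices of a regular $N$-gon of any positive radius. Let*

$$T=\Big\lfloor\frac{\log N}{2\log(1/\varepsilon)}\Big\rfloor .$$

*Then $D(T)\ge2T-o(1)$ with probability tending to one as $N\to\infty$.*

*Proof.* (a) Use Theorem 2 with $m=n=1$. The deterministic trajectory involves at most $T(4T+4)$ jumps. By the union bound, all of them are made inward with at least the stated probability.

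(b) Suppose that an agent jumps outward in direction $e(\theta)$. Before the jump, its position is the unique point of the hull maximizing $\langle\cdot,e(\theta)\rangle$. It gains one in this direction, and no agent gains more. After the jump it is the only agent attaining the maximum, so it is again a vertex and will move again.

Give each agent its own sequence of coins, one for each time. Call an agent *radical* if its first $T$ coins all say "outward". By the preceding paragraph, radical agents make $T$ outward jumps.

Agents are radical independently, each with probability $\varepsilon^T\ge N^{-1/2}$. With probability at least $1-N\exp(-N^{1/6})$, every run of $\lceil N^{2/3}\rceil$ consecutive initial vertices contains a radical agent. Assume this event, and put $\Delta=2\pi\lceil N^{2/3}\rceil/N$.

Number the radical agents cyclically, and let $e(\theta_j(t))$ be the jump of the $j$-th one at time $t$. Consecutive angles $\theta_j(0)$ differ by at most $\Delta$.

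At time $t+1$, the directions in which agent $j$ is the unique maximizer form an open arc. These arcs are disjoint, and the $j$-th arc contains both $\theta_j(t)$ and, when $t+1<T$, $\theta_j(t+1)$. The cyclic order is therefore preserved, and

$$\theta_{j-1}(t)<\theta_j(t+1)<\theta_{j+1}(t).$$

By induction, $|\theta_j(t)-\theta_j(0)|\le t\Delta$.

Take the origin at the center of the initial polygon, and let $r$ be its radius. At time $T$, radical agent $j$ is within $T^2\Delta$ of $(r+T)e(\theta_j(0))$. Two radical agents have initial directions within $\Delta$ of being opposite. Hence

$$D(T)\ge2T\cos(\Delta/2)-2T^2\Delta=2T-o(1).\qquad∎$$

For $N\ge24$ and $0<\varepsilon\le1/576$, take $T=\lfloor\frac18\min\{N,\varepsilon^{-1/2}\}\rfloor$ in part (a). The core then reaches a diameter of order $\min\{\sqrt N,\varepsilon^{-1/4}\}$ with probability at least $11/12$.

Together, Theorem 2 and Theorem 4(b) cover every $\varepsilon\in[0,1/2)$. For no such $\varepsilon$ is the diameter of an initially gathered planar society bounded in probability uniformly in $N$, the time and the initial constellation.

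## 6 Concluding remarks

The permanence of consensus on the line does not extend to the planar model with any bound independent of the size of the society. The open sets in Theorem 2 are finely tuned, and we give no lower bound on their size. Our results therefore do not conflict with the simulations of Rabinovich and Bruckstein. They also do not address the steady state, or whether the camps later gather again.

The example depends on the unit jumps made at almost flat vertices, and a small change in the rule removes it. Let a vertex with interior angle $\alpha$ jump a distance $\cos(\alpha/2)$. This is a discrete-time version of the velocity used by Bellaiche and Bruckstein (2015), and it agrees with the original rule on a line. For $\varepsilon=0$ we then have $\langle u_i,x_j-x_i\rangle\ge|u_i|^2d$, and (1) gives

$$d_+^2\le d^2+2\big(|u_i|^2+|u_j|^2\big)(1-d).$$

Distances of at least one never increase, and a distance $d<1$ becomes at most $2-d$. Under the modified rule, $D(t)\le\max\{D(0),2\}$ for all $t$.

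Two questions remain for the original rule. For $\varepsilon=0$, we have placed the largest diameter reachable from a gathered state between the orders $\sqrt N$ and $N$, but have not determined it. Our construction stops at $\sqrt N$ because it never reuses a guard. For fixed $\varepsilon>0$, we do not know whether some gathered constellation spreads, with high probability and in polynomial time, beyond the order $\log N$.

## References

Barel, A., T. Dagès, R. Manor, and A. M. Bruckstein (2019). Probabilistic gathering of agents with simple sensors. arXiv:1902.00294.

Barel, A., R. Manor, and A. M. Bruckstein (2016). Come together: Multi-agent geometric consensus. Technical Report CIS-2016-03, Technion. arXiv:1902.01455.

Bellaiche, L.-I. and A. M. Bruckstein (2015). Continuous time gathering of agents with limited visibility and bearing-only sensing. arXiv:1510.09115.

DeGroot, M. H. (1974). Reaching a consensus. *Journal of the American Statistical Association 69*(345), 118–121.

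Dietz, P. and D. Sleator (1987). Two algorithms for maintaining order in a list. In *Proceedings of the 19th ACM Symposium on Theory of Computing*, pp. 365–372.

Gordon, N., I. A. Wagner, and A. M. Bruckstein (2004). Gathering multiple robotic a(ge)nts with limited sensing capabilities. *Lecture Notes in Computer Science 3172*, 142–153.

Hegselmann, R. and U. Krause (2002). Opinion dynamics and bounded confidence: Models, analysis, and simulation. *Journal of Artificial Societies and Social Simulation 5*(3).

Littlewood, J. E. (1953). *A Mathematician's Miscellany*. Methuen.

Manor, R. and A. M. Bruckstein (2016). Discrete time gathering of agents with bearing only and limited visibility range sensors. Technical report, Technion.

Rabinovich, D. and A. M. Bruckstein (2018). Erratic extremism causes dynamic consensus. arXiv:1809.06049. Journal version: *SIAM Journal on Applied Dynamical Systems 20*(4), 2077–2107, 2021. Section numbers cited here refer to the 2018 preprint.
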